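# Existence of Pure Feedback Equilibria for All Coefficients Forces Power-Law Costs in Some Discrete-Time Mean-Field-Type Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic and power-law costs are usually adopted in dynamic games because they lead to formulas. We show that they are also needed to guarantee that an equilibrium exists. We consider finite-horizon games with linear dynamics and at least two agents, each paying a weighted sum of even, strictly convex, differentiable penalties on the state and on its own control, with superlinear control penalties. With a scalar state and no noise, a pure feedback Nash equilibrium exists for all horizons and all time-varying coefficients if and only if the two penalties of each agent are powers of the same order. With a vector state and a shared input channel, or with symmetric additive noise under growth and density conditions, the penalties must be quadratic. The scalar counterexamples have no sufficiently accurate approximate equilibria, and for two agents they fill an open set of coefficients. For mean-field-type games, under the same growth and noise conditions, existence for all coefficients and all nonnegative noise intensities forces the cost to consist of variances and powers of the means. With any even central moment of order at least four and Gaussian noise, existence can fail in two stages.

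## I. Introduction

Linear dynamics and convex costs make an optimal control problem well posed, because dynamic programming preserves convexity. Quadratic costs add a formula for the solution. It is natural to expect the same in dynamic games, so that leaving the quadratic case would only make the equilibrium harder to compute.

This expectation matters in mean-field-type game (MFTG) theory, where costs depend on the distribution of the state and can therefore measure risk. Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine [1] solved a family of discrete-time MFTGs with higher-order costs. Their family has three visible restrictions. The state is scalar. State and control are penalized by the same power. Under additive noise, the higher power acts only on the means, and fluctuations are measured by the variance. They list other risk measures, including kurtosis, as a direction for future work.

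In this work, we show that none of these restrictions can be removed without losing the guarantee that an equilibrium exists. We fix the shape of the costs and ask whether a pure feedback equilibrium exists for every horizon and all time-varying coefficients. We determine exactly the shapes for which it does.

Throughout, a *penalty* is an even, strictly convex, continuously differentiable function that vanishes at the origin. A *control penalty* is a penalty $\rho$ on $\mathbb R$ with $\rho'(u)\to\infty$ as $u\to\infty$. A state penalty $\phi$ and a control penalty $\rho$ form a *power pair of order* $p>1$ if both are positive multiples of $|\cdot|^p$.

### A. Previous Works

We first recall the positive results. Convex static games with compact action sets have pure equilibria [2]. Feedback equilibria of linear-quadratic games are described by coupled Riccati equations [3]. The direct method gives semi-explicit equilibria for linear-quadratic MFTGs [4], [5] and for several non-quadratic continuous-time MFTGs [6]. The work in [1] treats even powers in discrete time, assuming that certain matrices are invertible. For discounted MFTGs on compact spaces, equilibria in randomized policies are obtained under structural assumptions in [7].

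It is also well known that backward induction can break down. Peleg and Yaari [8] gave an example for an agent with changing tastes. Harris, Reny and Robson [9] gave a continuous game without a subgame-perfect equilibrium. Non-existence caused by a jump in a reaction curve is a classical idea [10], and Lemma 1 below is a version of it. These works construct particular games. Our task is to produce a failure from *any prescribed* penalties outside one family, using only linear dynamics and positive weights.

The closest results in spirit concern the necessity of special functional forms. Gaudet and Lohoues [11] found restrictions that a resource game must satisfy to have an equilibrium in *linear* Markov strategies. Toda [12] showed that hyperbolic absolute risk aversion is necessary for the consumption function of a single agent to be always *concave*. We impose no shape on the strategies. We are not aware of an earlier characterization of costs by the existence of feedback equilibria alone.

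### B. Contributions

*Selfish Agents with General Convex Costs*

- For a scalar state, we prove that equilibria exist for all coefficients if and only if every agent has a power pair (Proposition 1).
- For a vector state with a shared input channel, we prove that the condition becomes that all penalties are quadratic (Proposition 2).

*Selfish Agents under Additive Noise*

- Under growth conditions, and for any fixed symmetric noise with a bounded density and finite moments, we prove that only quadratic penalties guarantee existence (Proposition 3).

*Risk-Aware Games of Mean-Field Type*

- We classify the costs that penalize means and deviations separately and guarantee existence, for additive and for multiplicative noise, where the noise is allowed to vanish at some stages. They are the costs of [1], with real and agent-dependent orders (Proposition 4).
- For each even central moment of order at least four, we construct a two-stage game with i.i.d. additive noise and no equilibrium (Proposition 5).

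The sufficiency statements are modest extensions of [1] and [3]. The necessity statements are the contribution of this paper.

### C. How Is Convexity Lost?

Suppose that only agent $j$ acts at some stage, and that its optimal closed-loop map is $G$. Its own cost-to-go remains convex. The cost-to-go of another agent is simply composed with $G$, and suitable weights repeat this composition many times.

If $G$ is nonlinear, we can tune the drift so that $G$ expands at one state and contracts at another. Then one of two things happens. The iterates may collect an interval of states at a nonzero level, which flattens the other agent's cost. Or they may separate two states so strongly that the other agent's cost resembles a hard constraint. In the second case, we let that agent act once. It saturates the state and flattens the cost of agent $j$. In both cases a cost-to-go becomes non-convex.

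### D. Non-Convex Continuation Costs

The next lemma turns any such loss of convexity into non-existence one stage earlier.

**Lemma 1.** Let $\rho_1,\rho_2$ be control penalties. Let $W_1:\mathbb R\to[0,\infty)$ be continuous and not convex, and let $W_2:\mathbb R\to\mathbb R$ be strictly convex. Then there are $b>0$ and $x\in\mathbb R$ such that the static game with costs
$$b\rho_1(u_1)+W_1(z),\qquad \rho_2(u_2)+W_2(z),\qquad z=x+bu_1+u_2,$$
has no pure Nash equilibrium. $\square$

### E. Structure of the Paper

Deterministic games are treated in §II, additive noise in §III, and risk-aware games in §IV. All proofs are collected in §V. Examples are given in §VI and concluding remarks in §VII.

## II. Selfish Agents with General Convex Costs

### A. Scalar State

Let $\mathcal I=\{1,\dots,I\}$ with $I\ge2$. Agent $i$ has a fixed state penalty $\phi_i$ and a fixed control penalty $\rho_i$. The dynamics and costs are
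$$x_{k+1}=a_kx_k+\sum_{i\in\mathcal I}b_{ik}u_{ik},\tag{1}$$
$$L_i=\sum_{k=0}^{N}q_{ik}\phi_i(x_k)+\sum_{k=0}^{N-1}r_{ik}\rho_i(u_{ik}).\tag{2}$$
A *game* is a choice of the horizon $N$ and of coefficients $a_k,b_{ik}\in\mathbb R$ and $q_{ik},r_{ik}>0$. As in [1], the coefficients may depend on time.

A strategy of agent $i$ is a sequence of Borel maps $x\mapsto u_{ik}(x)$. Given a profile, $V_{ik}(x)$ denotes the cost of agent $i$ starting from state $x$ at time $k$. The profile is an *$\eta$-equilibrium* if these costs are finite and, from every $(k,x)$, no agent can lower its cost by more than $\eta$ by changing its own strategy. An *equilibrium* is a $0$-equilibrium. This is the pure feedback Nash equilibrium of [3].

**Proposition 1.** Consider the games (1)–(2).

(i) If every agent has a power pair, then every game has exactly one equilibrium. With the normalization $\phi_i=\rho_i=|\cdot|^{p_i}$, it is $u_{ik}^*=-\kappa_{ik}\lambda_kx_k$, and $V_{ik}(x)=\alpha_{ik}|x|^{p_i}$, where $\alpha_{iN}=q_{iN}$ and
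$$\begin{gathered}
\kappa_{ik}=\operatorname{sgn}(b_{ik})\Big(\frac{\alpha_{i,k+1}|b_{ik}|}{r_{ik}}\Big)^{1/(p_i-1)},\qquad \lambda_k=\frac{a_k}{1+\sum_jb_{jk}\kappa_{jk}},\\
\alpha_{ik}=q_{ik}+\big(r_{ik}|\kappa_{ik}|^{p_i}+\alpha_{i,k+1}\big)|\lambda_k|^{p_i}.
\end{gathered}\tag{3}$$

(ii) If some agent does not have a power pair, then there are $\eta>0$ and a game with no $\eta$-equilibrium. Only two agents have nonzero input coefficients in this game. The conclusion persists under all sufficiently small changes of the $a_k$ and of the coefficients of these two agents. $\square$

**Remark 1.** The denominator in (3) is at least one, so no invertibility assumption is needed. In (ii), memory does not restore existence. Backward induction in the game we construct determines the play uniquely after every history of positive length. Hence there is no pure subgame-perfect equilibrium in history-dependent strategies either. $\square$

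### B. Extension to Vector States

Let $d\ge2$, let the $\phi_i$ be penalties on $\mathbb R^d$, and consider
$$x_{k+1}=A_kx_k+e_k\sum_{i\in\mathcal I}b_{ik}u_{ik},\tag{4}$$
with scalar controls and arbitrary coefficients $A_k\in\mathbb R^{d\times d}$ and $e_k\in\mathbb R^d$. We use a shared input channel because, with separate channels, even a linear-quadratic stage game can be singular.

**Proposition 2.** Every game with dynamics (4) and costs (2) has an equilibrium if and only if all $\phi_i$ and $\rho_i$ are quadratic forms. In that case the equilibrium is unique. $\square$

## III. Selfish Agents under Additive Noise

We return to a scalar state and consider
$$x_{k+1}=a_kx_k+\sum_{i\in\mathcal I}b_{ik}u_{ik}+\sigma_k\epsilon_{k+1}.\tag{5}$$
The intensities $\sigma_k\ge0$ are additional coefficients. The $\epsilon_k$ are independent copies of a fixed symmetric random variable $\epsilon$ with a bounded density and finite moments of all orders, for example a standard Gaussian. They are independent of $x_0$. Agent $i$ minimizes the expectation of (2).

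In §III and §IV, we assume that all penalties are polynomially bounded, and that each control penalty satisfies $\rho'(u)\ge u^\delta$ for some $\delta>0$ and all large $u$.

**Proposition 3.** If all penalties are quadratic, then every game with dynamics (5) has exactly one equilibrium. Otherwise, the conclusion of Proposition 1(ii) holds for a game with all $\sigma_k>0$, and it also persists under small changes of the $\sigma_k$. If the state penalties are powers, this game can be chosen with $\sigma_k=1$ for all $k$. $\square$

## IV. Risk-Aware Games of Mean-Field Type

### A. Costs That Guarantee an Equilibrium

Write $\bar x_k=\mathbb E[x_k]$ and $\bar u_{ik}=\mathbb E[u_{ik}]$. Agent $i$ has state and control penalties $(\bar\phi_i,\bar\rho_i)$ for the means and $(\phi_i,\rho_i)$ for the deviations. With positive weights, its cost is
$$\begin{aligned}
L_i={}&\sum_{k=0}^N\Big(\bar q_{ik}\bar\phi_i(\bar x_k)+q_{ik}\mathbb E\,\phi_i(x_k-\bar x_k)\Big)\\
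&+\sum_{k=0}^{N-1}\Big(\bar r_{ik}\bar\rho_i(\bar u_{ik})+r_{ik}\mathbb E\,\rho_i(u_{ik}-\bar u_{ik})\Big).
\end{aligned}\tag{6}$$
We consider two of the dynamics in [1]. The first is (5), for which we put $\bar a_k=a_k$ and $\bar b_{ik}=b_{ik}$. The second is
$$x_{k+1}=\bar a_k\bar x_k+\sum_i\bar b_{ik}\bar u_{ik}+\Big(a_k(x_k-\bar x_k)+\sum_ib_{ik}(u_{ik}-\bar u_{ik})\Big)\zeta_{k+1}.\tag{7}$$
The $\zeta_k$ are centered, have finite moments of all orders, and are independent of one another and of $x_0$. Their laws are part of the choice of a game.

Let $\mathcal M$ be the set of laws on $\mathbb R$ with all moments finite. A strategy assigns to each time $k$ and each current law $\mu\in\mathcal M$ a Borel function $u_{ik}(\cdot,\mu)$ with all moments finite under $\mu$. Functions that agree $\mu$-almost everywhere are identified. An *equilibrium* is a profile in which no agent can improve from any $(k,\mu)$. This is the state-and-mean-field-type feedback equilibrium described by the dynamic programming equation in [1, §IV-D].

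**Proposition 4.** Consider the cost (6).

(i) Every game with dynamics (5) and $\sigma_k\ge0$ has an equilibrium if and only if, for every $i$, $(\bar\phi_i,\bar\rho_i)$ is a power pair and $\phi_i,\rho_i$ are quadratic. Equivalently, after absorbing constants into the weights, the running cost is
$$q_{ik}\operatorname{var}(x_k)+\bar q_{ik}|\bar x_k|^{\bar p_i}+r_{ik}\operatorname{var}(u_{ik})+\bar r_{ik}|\bar u_{ik}|^{\bar p_i}.$$

(ii) Every game with dynamics (7) has an equilibrium if and only if, for every $i$, both $(\bar\phi_i,\bar\rho_i)$ and $(\phi_i,\rho_i)$ are power pairs. Their orders $\bar p_i$ and $p_i$ may differ.

Under these conditions the equilibrium is unique, and
$$u_{ik}^*=-\bar\kappa_{ik}\bar\lambda_k\bar x_k-\kappa_{ik}\lambda_k(x_k-\bar x_k).$$
With normalized penalties, the barred and unbarred gains follow (3) with the barred and unbarred data, respectively. In case (ii), $\alpha_{i,k+1}$ is replaced by $\alpha_{i,k+1}\mathbb E|\zeta_{k+1}|^{p_i}$ in the unbarred recursion. $\square$

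### B. Higher-Order Central Moments under Additive Noise

The necessity proof for Proposition 4(i) uses noise-free stages and laws with one or two atoms. For central moments, neither is needed, and two stages are enough.

**Proposition 5.** Let $I=2$, let $m\ge4$ be even, and let $\phi_i(x)=\rho_i(x)=x^m$ in (6), with arbitrary penalties on the means. Let the law $\mu_0\in\mathcal M$ of $x_0$ have an everywhere positive density and satisfy $\mathbb E(x_0-\bar x_0)^{m-1}\ne0$. Then there is a game with dynamics (5), $N=2$ and $\sigma_0=\sigma_1=1$ that has no equilibrium. More precisely, no profile satisfies the equilibrium condition both at $(0,\mu_0)$ and at every $(1,\mu)$. $\square$

## V. Proofs

**Proof of Lemma 1.** For $b\ge1$, let $M_b(w)$ be the nonempty set of minimizers of
$$z\mapsto b\rho_1\big((z-w)/b\big)+W_1(z).$$
Suppose that $w<w'$, $z\in M_b(w)$ and $z'\in M_b(w')$. Adding the two optimality inequalities and using the strict convexity of $\rho_1$ gives $z\le z'$.

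If $z\in M_b(w)$ and $t=(z-w)/b$, then the convexity of $\rho_1$ gives
$$W_1(y)\ge W_1(z)-(y-z)\,\rho_1'\big(t+(y-z)/b\big)\quad\text{for all }y.\tag{8}$$
Taking $y=z\pm1$ shows that $t$ is bounded whenever $z$ is bounded, uniformly in $b\ge1$.

Since $W_1$ is not convex, it has no supporting line at some point $z^*$. Suppose that $z^*\in M_b(w_b)$ for arbitrarily large $b$. Along a subsequence $t$ converges, and (8) yields a supporting line at $z^*$. We can therefore fix $b$ such that $z^*\notin M_b(w)$ for every $w$.

For large $w$, the set $M_b(w)$ lies above $z^*$. Otherwise, monotonicity would give a bounded sequence of minimizers with $t\to-\infty$. Likewise, it lies below $z^*$ for very negative $w$. By monotonicity, there is $w^*\in\mathbb R$ such that $M_b(w)$ lies below $z^*$ for $w<w^*$ and above $z^*$ for $w>w^*$.

Choose $u^*$ with $-\rho_2'(u^*)\in\partial W_2(z^*)$, and put $x=w^*-u^*$. An equilibrium must satisfy
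$$z\in M_b(x+u_2),\qquad -\rho_2'(u_2)\in\partial W_2(z).$$
If $z>z^*$, strict convexity gives $u_2<u^*$. Then $x+u_2<w^*$ and $z<z^*$, a contradiction. The case $z<z^*$ is symmetric, and $z=z^*$ has been excluded. $\blacksquare$

We now introduce the tools for the necessity statements. An agent whose $b_{ik}$ all vanish does not affect the others. It is therefore enough to construct counterexamples with two agents, one of whom violates the stated condition. For two agents we write $\{i,j\}=\{1,2\}$.

Given a profile, put $W_{ik}(z)=\mathbb E\,V_{i,k+1}(z+\sigma_k\epsilon)$. In the *stage game* at $(k,x)$, agent $i$ minimizes
$$r_{ik}\rho_i(u_i)+W_{ik}(z),\qquad z=a_kx+\sum_lb_{lk}u_l .$$
An $\eta$-equilibrium plays an $\eta$-Nash equilibrium in every stage game. Conversely, by backward induction, a profile that plays a Nash equilibrium in every stage game is an equilibrium. The same statements hold in §IV, with the law as the state.

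An *obstruction* is a two-agent game with $N\ge2$ and $\sigma_k=0$ for $k<N-1$, for which backward induction has three properties:

- every stage game with $k\ge1$ has exactly one Nash equilibrium;
- the resulting $W_{ik}$ are even, continuous and minimal at $0$;
- the stage game at $(0,x_0)$ has no Nash equilibrium for some $x_0$.

Zero controls form an equilibrium at state $0$, so $x_0\neq0$.

**Lemma 2.** (i) If one of two agents does not have a power pair, then there is an obstruction with all $\sigma_k=0$.

(ii) If both have power pairs and $(p_1,p_2)\ne(2,2)$, then there is an obstruction with dynamics (5). $\square$

**Proof of Lemma 2.** Assume that no obstruction of the stated kind exists. Steps 1 and 2 apply to both parts.

*Step 1: attainable costs are convex.* For an even convex function $W$, define
$$g_j[W](x)=\arg\min_z\{\rho_j(z-x)+W(z)\}.$$
The minimizer is unique and lies between $0$ and $x$. It is odd and nondecreasing in $x$. It is jointly continuous in $(W,x)$ for locally uniform convergence of $W$.

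Call a game *turn-based* if $a_k>0$ and $(b_{1k},b_{2k})\in\{(0,0),(1,0),(0,1)\}$ for all $k$, and there is no noise. For part (ii), we also allow $\sigma_{N-1}=1$. We claim that these games have unique stage equilibria and even convex costs-to-go.

Argue backward, and suppose that the continuation costs $W_1,W_2$ at a stage are even and convex. A stage with no mover preserves these properties. If agent $j$ moves, the stage equilibrium is unique, and
$$\begin{aligned}
V_j(x)&=q_j\phi_j(x)+\min_z\{r_j\rho_j(z-ax)+W_j(z)\},\\
V_i(x)&=q_i\phi_i(x)+W_i\big(g_j[W_j/r_j](ax)\big).
\end{aligned}\tag{9}$$
Both functions are even, continuous and minimal at $0$, and $V_j$ is strictly convex. If $V_i$ were not convex, placing the stage from Lemma 1 in front of this stage would give an obstruction. This proves the claim.

Let $\mathcal A$ be the closure, under locally uniform convergence, of the set of pairs
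$$\big(V_{1,0}-V_{1,0}(0),\;V_{2,0}-V_{2,0}(0)\big)$$
arising from turn-based games. Recall that a sequence of convex functions with a finite pointwise limit converges locally uniformly.

Rescaling all the weights of one agent multiplies its component by a constant. Placing a stage with no mover in front dilates both components and adds multiples of $\phi_1$ and $\phi_2$. By closure, these constants and multiples may be zero. Hence $W$ is the first component of a pair in $\mathcal A$ if and only if $(W,c\phi_2)\in\mathcal A$ for all $c\ge0$, and similarly for the second component. By continuity, (9) also maps $\mathcal A$ into itself, with $q_i=0$ allowed.

Let $\mathcal A_i$ be the set of $i$-th components. We have obtained three rules.

- **(a)** $\mathcal A_i$ is closed and contains $\phi_i$. It is invariant under $W\mapsto cW(a\,\cdot)$ for $a,c>0$.
- **(b)** If $W\in\mathcal A_i$ and $c>0$, then $W\circ g_j[c\phi_j]\in\mathcal A_i$.
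- **(c)** If $W\in\mathcal A_j$, then $\phi_i\circ g_j[W]\in\mathcal A_i$.

Every $W\in\mathcal A_i$ is even and convex and vanishes at $0$. In particular,
$$W(y)\ge\frac yx\,W(x)\qquad(0<x<y).\tag{10}$$

*Step 2: there are no walls.* A *wall* is a sequence $W_n\in\mathcal A_j$ with $W_n(x_1)\to0$ and $W_n(x_2)\to\infty$ for some $0<x_1<x_2$. Suppose that one exists, and put $g_n=g_j[W_n]$.

Comparison with $z=x_1$ gives $\rho_j(g_n(x_1)-x_1)\le W_n(x_1)$, so $g_n(x_1)\to x_1$. Fix $y>x_1$. Comparison with $z=0$ gives $W_n(g_n(y))\le\rho_j(y)$, so $g_n(y)<x_2$ for large $n$. By (c), inequality (10) applies to $\phi_i\circ g_n$. In the limit,
$$\phi_i(x_2)\ge\frac y{x_1}\,\phi_i(x_1).$$
This is false for large $y$.

*Step 3: the one-stage feedback is linear.* Fix $j$ and $c>0$, and put $g=g_j[c\phi_j]$. For $x>0$,
$$c\,\phi_j'(g(x))=\rho_j'(x-g(x)),\qquad 0<g(x)<x.\tag{11}$$
For $a>0$, let $G(x)=g(ax)$. Rules (a) and (b) show that $\phi_i\circ G^n\in\mathcal A_i$ for every iterate $G^n$.

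Suppose first that $g(y_1)/y_1>g(y_2)/y_2$ for some $0<y_1<y_2$. Choose $1/a$ strictly between these ratios, and put $x_l=y_l/a$. Then $G(x_1)>x_1$ and $G(x_2)<x_2$. Since $G$ is nondecreasing, $G^n(x_1)$ increases to a limit $x^*\in(0,x_2]$. Apply (10) to $\phi_i\circ G^n$ at the points $x_1<G(x_1)$. In the limit,
$$\phi_i(x^*)\ge\frac{G(x_1)}{x_1}\,\phi_i(x^*),$$
which is impossible. Thus $g(x)/x$ is nondecreasing on $(0,\infty)$.

Suppose next that this ratio is not constant. The same choice of $a$ now gives $x_1<x_2$ with $G(x_1)<x_1$ and $G(x_2)>x_2$. Since $G(x)/x$ is nondecreasing, $G^n(x_1)\to0$ and $G^n(x_2)\to\infty$ at least geometrically. Then $\phi_i\circ G^n$ is a wall, contrary to Step 2. Hence $g$ is linear.

*Step 4: the penalties are powers.* By Step 3 and (11), for each $c>0$ there is $t(c)>0$ such that
$$c\,\phi_j'(t(c)y)=\rho_j'(y)\qquad(y>0).\tag{12}$$
Comparing with the case $c=1$ gives $\rho_j'(s(c)y)=\rho_j'(y)/c$, where $s(c)=t(c)/t(1)$. Given $s>0$, take $c=\rho_j'(1)/\rho_j'(s)$. Setting $y=1$ shows that $s(c)=s$. Therefore
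$$\rho_j'(sy)\,\rho_j'(1)=\rho_j'(s)\,\rho_j'(y)\qquad(s,y>0).$$
The continuous, strictly increasing, positive solutions of this Cauchy equation are the multiples of $y^{p_j-1}$ with $p_j>1$. By (12), $\phi_j'$ is a multiple of the same power. This holds for both agents, which proves (i).

*Step 5: noise forces order two.* Now let both agents have power pairs, and put $\Phi_i(z)=\mathbb E\,\phi_i(z+\epsilon)$. One noisy stage with no mover shows that $\Phi_i-\Phi_i(0)\in\mathcal A_i$.

The function $|t|^{p_i-2}$ is locally integrable, and $\epsilon$ has a bounded density and finite moments. Hence $\Phi_i$ is $C^2$, with $\Phi_i''(0)>0$. By symmetry, $\Phi_i'(0)=0$. Letting $t\to0$ in $t^{-2}(\Phi_i(tx)-\Phi_i(0))$ and using (a) gives $x^2\in\mathcal A_i$.

Let $S_i=\{s>0:|x|^s\in\mathcal A_i\}$. This set contains $2$. It lies in $[1,\infty)$ by convexity and is closed by (a). It is bounded, since $|x|^{s_n}$ with $s_n\to\infty$ is a wall.

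Moreover, $1\notin S_j$. Indeed, $g_j[\,|\cdot|\,](x)=(x-c)_+$ for $x\ge0$, where $\rho_j'(c)=1$. If $1\in S_j$, rules (a) and (c) would give the wall $n(|x|-c)_+^{p_i}$. Thus $S_1$ and $S_2$ are compact subsets of $(1,\infty)$.

Let $s\in S_j$ and $x>0$. The point $z_n=g_j[n|\cdot|^s](x)$ satisfies $ns\,z_n^{s-1}=\rho_j'(x-z_n)$. So $z_n\to0$, and $n^{1/(s-1)}z_n$ tends to a positive constant times $x^{(p_j-1)/(s-1)}$. Rules (a) and (c) give
$$s'=\frac{p_i(p_j-1)}{s-1}\in S_i.\tag{13}$$
The positive numbers $t=(s-1)/(p_j-1)$ and $t'=(s'-1)/(p_i-1)$ satisfy
$$t'-1=\frac{p_i}{p_i-1}\Big(\frac1t-1\Big).$$
If $t<1$, then $t'>1/t$. If $t>1$, then $t'<1/t$. In both cases $|\log t'|>|\log t|$. By compactness, $|\log t|$ attains its maximum over $j\in\{1,2\}$ and $s\in S_j$, and this maximum must be zero. Hence $S_j=\{p_j\}$, and $p_j=2$ for both agents. This proves (ii). $\blacksquare$

**Lemma 3.** For every obstruction, there are $\eta>0$ and a neighborhood of its coefficient vector in which no two-agent game has an $\eta$-equilibrium. This holds among deterministic games and, under the assumptions of §III, among games with $\sigma_k\ge0$. $\square$

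**Proof of Lemma 3.** Otherwise, there are games converging to the obstruction that have $\eta_n$-equilibria, with $1\ge\eta_n\to0$. Let $V^n_{ik}$ be their costs-to-go. We show, backward in $k\ge1$, that $V_{ik}^n\to V_{ik}$ locally uniformly. In the stochastic case, we also obtain a polynomial bound independent of $n$. Both claims are clear for $k=N$.

Assume them at time $k+1$. By dominated convergence, they also hold for $W^n_{ik}$. Let $u_1,u_2$ be the controls at $(k,x)$ in the $n$-th game. Omit the indices $k,n$ on the coefficients, put $y_i=b_iu_i$, and let $B>0$ bound all $|b_i|$.

Suppose that $|y_i|\ge|y_j|$ and $|y_i|>1$. Let $t$ be the projection of $y_j$ onto $[-1,1]$. Agent $i$ can replace $y_i$ by $t-y_j$, whose absolute value is at most $|y_i|-1$. This moves $z$ to $ax+t$. The $\eta_n$-Nash inequality and the convexity of $\rho_i$ give
$$\frac{r_i}B\,\rho_i'\Big(\frac{|y_i|-1}B\Big)\le1+\sup_{|t|\le1}W^n_{ik}(ax+t).$$
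Thus $y_1$ and $y_2$ are locally bounded in $x$, uniformly in $n$. In the stochastic case, the bound is polynomial. Deviating to the zero control gives, for each agent,
$$r_i\rho_i(u_i)+W_{ik}^n(z)\le1+W^n_{ik}(ax+y_j).$$
This yields the same kind of bound for $u_i$ and for $V^n_{ik}$.

Now let $x^n\to x$. The controls at $x^n$ are bounded, and each of their limit points is a Nash equilibrium of the stage game of the obstruction at $(k,x)$. For $k\ge1$ that equilibrium is unique, so $V_{ik}^n(x^n)\to V_{ik}(x)$. This completes the induction. For $k=0$ and $x^n=x_0$, the existence of a limit point is a contradiction. $\blacksquare$

**Proof of Proposition 1.** Put $J_i(t)=\operatorname{sgn}(t)|t|^{p_i-1}$, and suppose that $V_{i,k+1}=\alpha_{i,k+1}|\cdot|^{p_i}$. Each stage cost is strictly convex in the agent's own control. The stage equilibria are therefore the solutions of
$$r_{ik}J_i(u_i)+\alpha_{i,k+1}b_{ik}J_i(z)=0,\qquad i\in\mathcal I.$$
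These equations say that $u_i=-\kappa_{ik}z$. The dynamics then give $z=\lambda_kx$, and substitution gives (3). This proves (i). Part (ii) follows from Lemmas 2(i) and 3. $\blacksquare$

**Proof of Proposition 2.** Suppose that the penalties are quadratic, with $\rho_i(u)=u^2$, and that $V_{i,k+1}(x)=x^\top P_ix$ with $P_i\succ0$. The stage conditions are
$$r_{ik}u_i=-b_{ik}e_k^\top P_i(A_kx+se_k),\qquad s=\sum_ib_{ik}u_i.$$
They reduce to one linear equation for $s$, with coefficient $1+\sum_ib_{ik}^2e_k^\top P_ie_k/r_{ik}>0$. The stage equilibrium is unique and linear in $x$, and the new costs-to-go are positive definite quadratic forms.

Conversely, assume that every game has an equilibrium. Take each $A_k$ to be a multiple of the identity and $e_k=e\ne0$. The line $\mathbb Re$ is invariant, so Proposition 1 applies on it. Thus $\rho_i$ is a power of some order $p_i$, and $\phi_i(tx)=|t|^{p_i}\phi_i(x)$ for all $t$ and $x$.

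Fix two agents $i\ne j$ and a vector $e\ne0$. Define
$$u(x)=\arg\min_u\{\rho_j(u)+\phi_j(x+ue)\},\qquad g(x)=x+u(x)e.$$
These maps are continuous, odd and homogeneous of degree one. Choose a linear form $\ell$ with $\ell(e)=1$, and consider the two-stage game
$$x_1=x_0+u_{j,0}\,e,\qquad x_2=\ell(x_1)\,e.$$
Let $q_{i,0}=q_{i,1}=q_{j,2}=\delta$, and let all other weights be one. The stage equilibria are unique, $V_{j,0}$ is strictly convex, and $V_{i,0}$ is continuous. If $V_{i,0}$ were non-convex on some line, we could place the stage from Lemma 1 in front, with its input along that line. The resulting game would have no equilibrium. So $V_{i,0}$ is convex. Letting $\delta\to0$ shows that $|\ell\circ g|^{p_i}$ is convex.

It follows that $|\ell\circ g|$ is a seminorm. An odd continuous function vanishes somewhere on every circle centered at the origin, so the kernel of this seminorm has codimension at most one. Hence $|\ell\circ g|$ is the absolute value of a linear form. Continuity and oddness show that $\ell\circ g$ is linear. Therefore $u=\ell\circ g-\ell$ and $g$ are linear.

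The first-order condition is $e^\top\nabla\phi_j(g(x))=-\rho_j'(u(x))$. If $g(x)=0$, it gives $u(x)=0$ and then $x=0$. So $g$ is invertible. Consequently, for every $e\ne0$ there is a linear form $\ell_e$ such that
$$e^\top\nabla\phi_j(z)=J_j(\ell_e(z))\quad\text{for all }z.$$
Take independent vectors $e,f$. The forms $\ell_e,\ell_f$ are independent, since otherwise $\phi_j$ would be constant along a nonzero combination of $e$ and $f$. Choose $z,z'$ on which $(\ell_e,\ell_f)$ equals $(1,0)$ and $(0,1)$, respectively. Evaluate the identity
$$J_j(\ell_{e+f})=J_j(\ell_e)+J_j(\ell_f)$$
at $z$, $z'$ and $z+z'$. This gives $J_j(2)=2$, so $p_j=2$. Then $\nabla\phi_j$ is linear, and $\phi_j$ is a quadratic form. $\blacksquare$

**Proof of Proposition 3.** For quadratic penalties, the noise only adds constants to the continuation costs, so the proof of Proposition 1(i) applies. Otherwise, one of the two parts of Lemma 2 provides an obstruction. The neighborhood in Lemma 3 contains an open set of games with all $\sigma_k>0$. If the state penalties are powers, replacing $x_{k+1}$ by $x_{k+1}/\sigma_k$ for each $k$ gives an equivalent game of the same form with unit intensities. $\blacksquare$

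**Proof of Proposition 4.** *Sufficiency.* Put $Y=x_k-\bar x_k$ and $v_i=u_{ik}-\bar u_{ik}$. Assume inductively that the next cost-to-go has the form
$$\bar\alpha_i|\bar x_{k+1}|^{\bar p_i}+\alpha_i\mathbb E|x_{k+1}-\bar x_{k+1}|^{p_i}+\gamma_i.$$
The stage game splits into a game for the means, solved by Proposition 1(i), and a game for the centered controls. Up to constants, the latter has costs
$$r_{ik}\mathbb E|v_i|^{p_i}+\hat\alpha_i\mathbb E|Z|^{p_i},\qquad Z=a_kY+\sum_lb_{lk}v_l.$$
Here $p_i=2$ and $\hat\alpha_i=\alpha_i$ in case (i), while $\hat\alpha_i=\alpha_i\mathbb E|\zeta_{k+1}|^{p_i}$ in case (ii).

A centered $v_i$ is optimal exactly when $J_i(v_i)+J_i(\kappa_{ik}Z)$ is almost surely constant. This expression has the sign of the centered variable $v_i+\kappa_{ik}Z$, so the constant is zero. Hence $v_i=-\kappa_{ik}Z$ and $Z=\lambda_kY$. This gives uniqueness and the stated recursions.

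*Necessity for the means.* Start from a Dirac law, and take all $\sigma_k=0$ in case (i). Under every profile the law remains Dirac. The stage games are then those of (1)–(2) with penalties $(\bar\phi_i,\bar\rho_i)$. By Lemma 2(i), these must be power pairs.

*Necessity for the deviations.* Suppose now that the penalties on the means are power pairs, but the condition on $(\phi_i,\rho_i)$ fails. Lemma 2 gives an obstruction for the latter penalties, and it is noise-free in case (ii). Use its coefficients in the MFTG, with $\bar a_k=a_k$, $\bar b_{ik}=b_{ik}$ and unit weights on the means. In case (ii), let $\zeta_k=\pm1$ with equal probabilities.

Consider the laws $\mu_{\bar x,y}=\frac12(\delta_{\bar x+y}+\delta_{\bar x-y})$. For $y\ne0$, a control is exactly a pair of real numbers $(\bar u_i,v_i)$, through $u_i(\bar x\pm y)=\bar u_i\pm v_i$. Before the last transition, the next law is $\mu_{\bar x',y'}$, where
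$$\bar x'=a_k\bar x+\sum_ib_{ik}\bar u_i,\qquad y'=a_ky+\sum_ib_{ik}v_i.$$
The running cost of the deviations is $q_{ik}\phi_i(y)+r_{ik}\rho_i(v_i)$. By symmetry, their terminal cost is $q_{iN}\mathbb E\,\phi_i(y'+\sigma_{N-1}\epsilon)$, with $\sigma_{N-1}=0$ in case (ii). For $y=0$, only $v_i=0$ is available, and this is also the stage equilibrium of the obstruction at state $0$.

By backward induction, each stage game on these laws is the sum of two independent games: the power-law game for the means and the stage game of the obstruction. For $k\ge1$ both have unique equilibria, so the cost-to-go is again the sum of their costs-to-go. At $k=0$ and $y=x_0\ne0$, the second game has no equilibrium. Neither does the MFTG. $\blacksquare$

**Proof of Proposition 5.** Write $n=m-1$ and $Y=x_0-\bar x_0$, and let $\|\cdot\|$ denote the $L^m$ norm. The function $\Phi(z)=\mathbb E(z+\epsilon)^m$ is an even polynomial with nonnegative coefficients. Its coefficient $c$ of $z^2$ is positive. We choose three small positive parameters in the order $r,q,\tau$. Unspecified weights equal one.

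*Step 1: the last stage.* Take
$$a_1=b_{2,1}=\sigma_1=1,\quad b_{1,1}=0,\quad q_{1,1}=q,\quad q_{2,2}=\tau,\quad r_{2,1}=\tau r.$$
Agent 1 plays zero, and the problem for the mean has a unique solution. Given $X=x_1-\bar x_1$, agent 2 solves
$$M(X)=\min_{S\in L^m,\ \mathbb ES=0}\big\{\mathbb E\Phi(S)+r\|S-X\|^m\big\}.$$
By uniform convexity, the minimizer exists, is unique, and depends continuously on $X\in L^m$. For some constant $\lambda$, it satisfies
$$\Phi'(S)=rT+\lambda,\qquad T=m(X-S)^n.\tag{14}$$
Thus $S$ and $X-S$ are nondecreasing, $1$-Lipschitz functions of $X$. In particular, the control is admissible when $X$ has all moments.

Apart from terms depending only on $\bar x_1$, the costs-to-go are
$$U_1(X)=q\|X\|^m+\mathbb E\Phi(S),\qquad U_2(X)=\|X\|^m+\tau M(X).$$
The functions $U_1$ and $M$ are continuous, nonnegative, independent of $\tau$, and bounded by $C(1+\|X\|^m)$. Since $M$ is convex, its Lipschitz constant on the ball of radius $R$ is at most $C(1+R)^n$.

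*Step 2: $U_1$ is not convex at $Y$.* Fix a centered $X$ with all moments, and let $r\to0$. Since $X-S$ is a centered $1$-Lipschitz function of $X$, the variable $T$ is bounded in every $L^s$ with $s<\infty$. By (14) and $\Phi''\ge2c$, the variable $S$ is a centered $(r/2c)$-Lipschitz function of $T$. Hence $S=O(r)$ in every such $L^s$. Subtracting expectations in (14) gives
$$\frac Sr\to\frac m{2c}\big(X^n-\mathbb EX^n\big),\qquad \frac{\mathbb E\Phi(S)-\Phi(0)}{r^2}\to\frac{m^2}{4c}\operatorname{var}(X^n).\tag{15}$$

For a bounded centered function $h$ of $Y$, the second derivative of $t\mapsto\operatorname{var}((Y+th)^n)$ at zero is
$$2n\,\mathbb E\Big[\big((2n-1)Y^{2n-2}-(n-1)\mathbb E[Y^n]\,Y^{n-2}\big)h^2\Big]-2n^2\big(\mathbb E[Y^{n-1}h]\big)^2.$$
Since $Y$ has a positive density, we can choose a nonzero such $h$ supported where $Y$ is small and has the sign of $\mathbb E[Y^n]$. As $n$ is odd, the second derivative is then negative. After scaling $h$ down, (15) allows us to fix $r$ and then $q$ so that
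$$\Delta:=2U_1(Y)-U_1(Y+h)-U_1(Y-h)>0.$$

*Step 3: the first stage.* Take $a_0=\tau^{-2}$ and $b_{i,0}=r_{i,0}=\tau^{-i}$ for $i=1,2$. For the moment, take $\sigma_0=\tau$. If $v_1,v_2$ are the centered controls, then
$$X=Z+\tau\epsilon_1,\qquad Z=\tau^{-2}(Y+v_2)+\tau^{-1}v_1.$$
Suppose that this stage has an equilibrium along a sequence $\tau\to0$. For every centered function $H$ of $Y$ with all moments,
$$U_i(X)-U_i(X+H)\le\tau^{-i}\big(\|v_i+\tau^iH\|^m-\|v_i\|^m\big).\tag{16}$$
The constants below do not depend on $\tau$.

For $i=1$, take $H=-tv_1$ with $0<t\le1$. This gives
$$t\|v_1\|^m\le C\big(1+\|Z\|^m+t^m\|v_1\|^m\big).$$
A small fixed $t$ yields $\|v_1\|\le C(1+\|Z\|)$.

For $i=2$, put $D=Z+v_2$, take $H=-tD$, and let $t\downarrow0$. The Lipschitz bound on $M$ gives
$$\mathbb E\big[(X^n+v_2^n)D\big]\le C\tau(1+\|Z\|)^n\|D\|.$$
By Hölder's inequality, the same bound holds with $Z$ in place of $X$. Since $(s^n+t^n)(s+t)\ge2^{1-n}(s+t)^m$ for all real $s,t$, we obtain $\|D\|\le C\tau^{1/n}(1+\|Z\|)$.

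Now $Z-Y=D-\tau^2Z+\tau v_1$, so
$$\|Z-Y\|\le C\tau^{1/n}(1+\|Z\|).$$
It follows that $X\to Y$ in $L^m$ and that $\|v_1\|$ is bounded. Add (16) for $i=1$ and $H=\pm h$. The left side tends to $\Delta>0$, while the right side is $O(\tau)$. This contradiction shows that there is no equilibrium for small $\tau$.

Finally, divide $a_0$, $b_{i,0}$ and $\sigma_0$ by $\tau$, multiply $a_1$ by $\tau$, and multiply $q_{i,1}$ by $\tau^m$. This replaces $X$ by $X/\tau$, leaves all costs of the deviations unchanged, and gives $\sigma_0=\sigma_1=1$. $\blacksquare$

## VI. Numerical Examples

### A. Example 1: Constant Coefficients and Two Stages

Non-existence does not require time-varying coefficients. Let $N=2$ and $x_{k+1}=12x_k+u_{1k}+u_{2k}$. Let all weights be one, with $\phi_1(x)=\rho_1(x)=\rho_2(x)=x^2/2$ and $\phi_2(x)=x^4/4$.

Write $x=x_1$ and $z=x_2$. The unique equilibrium of the last stage is $u_1=-z$, $u_2=-z^3$, where $12x=2z+z^3$. Hence
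$$V_{1,1}(x)=\tfrac12x^2+z^2,\qquad V_{2,1}(x)=\tfrac14x^4+\tfrac12z^6+\tfrac14z^4.$$
The first-order conditions at time $0$ reduce to
$$12x_0=2x+x^3+12\,\frac{2z+z^3+3z^5}{2+3z^2}.$$
The fraction has derivative $(4+33z^4+27z^6)/(2+3z^2)^2>0$ in $z$, so the solution is unique. For $x_0=1591/1280$, it is $z=1$, $x=1/4$. At this point, the second derivative of the cost of agent 1 in its own control is
$$2+288\,\frac{2-3z^2}{(2+3z^2)^3}=-\frac{38}{125}<0.$$
The only candidate is a strict local maximum for agent 1, so the game has no equilibrium.

### B. Example 2: A Small Quartic Correction

Let all penalties be $x^2+\delta x^4$, with any $\delta>0$. For $c=1/8$ in (11), the ratio $g(x)/x$ tends to $8/9$ at zero and to $2/3$ at infinity. With $a=5/4$, the map $G$ expands small states and contracts large ones. This is the first case in Step 3 of the proof of Lemma 2. Thus an arbitrarily small quartic term destroys the guarantee of existence that holds at $\delta=0$.

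### C. Example 3: Quartic Costs with Gaussian Noise

Let all penalties in (2) be $x^4$. Without noise, every game has a linear equilibrium. With standard Gaussian noise, $\mathbb E(z+\epsilon)^4=z^4+6z^2+3$, which makes the exponent $2$ attainable. The map (13) is $s\mapsto12/(s-1)$, so alternating moves produce
$$2\;\mapsto\;12\;\mapsto\;\tfrac{12}{11}\;\mapsto\;132\;\mapsto\;\tfrac{12}{131}.$$
The last exponent is smaller than one, which is incompatible with convexity.

## VII. Concluding Remarks

Within the class of even, strictly convex, differentiable penalties considered here, we characterized the costs that guarantee a pure feedback equilibrium for all time-varying coefficients. In each model, these costs also have a linear semi-explicit solution. Under additive noise, the combination of variances and powers of the means used in [1] is the only possibility among the costs (6). An existence theorem for other such costs, including fourth central moments, must restrict the coefficients or change the equilibrium concept.

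Our results do not say that every game with other penalties lacks an equilibrium, and the general construction gives no bound on the horizon. It remains open to determine the corresponding classes for time-invariant coefficients, for asymmetric penalties such as those defining expectiles, and for randomized strategies.
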